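# A Square-Root Correction to the Heavy-Traffic Limit of Proportionally Fair Bandwidth Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study proportionally fair bandwidth sharing with equal weights in a network of $L$ links, each at load $1-\epsilon$. Arrivals are Poisson, the routing matrix has full row rank, and the file size distributions are finite mixtures of Erlang distributions. The mean number of flows is known to be $L/\epsilon+o(1/\epsilon)$. We show that it equals $L/\epsilon-\gamma/\sqrt\epsilon+o(1/\sqrt\epsilon)$, where $\gamma$ is explicit and depends on the file sizes only through their means. The constant $\gamma$ vanishes exactly when every link carries a route that uses no other link. We also find the correction of order $\sqrt\epsilon$ to the scaled stationary distribution, tested against smooth functions. This correction is sensitive to the file size variances whenever $\gamma>0$. In a two-link example, changing a variance moves the mean number of flows on each route by order $1/\sqrt\epsilon$, and the two changes cancel in the total. The main tool is an approximate partial balance equation for proportional fairness, obtained from an entropy estimate.

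## 1. Introduction.

In the connection-level model of Massoulié and Roberts [10], files arrive at random and are transferred along fixed routes. The transfers in progress, called *flows*, share the link capacities. We consider the proportionally fair policy [8] with equal weights. A performance measure is *insensitive* if it depends on the file size distributions only through their means.

Wang, Maguluri, Srikant and Ying [16] proved that, when $L$ links have load $1-\epsilon$, the mean number of flows is $L/\epsilon+o(1/\epsilon)$ for a dense class of file size distributions. Their proof shows that the state lies within $O(1/\sqrt\epsilon)$ of a cone. Earlier uses of their method had a distance of order one.

This paper asks whether fluctuations on the intermediate scale $1/\sqrt\epsilon$ affect the mean performance, and if so, whether their effect is still insensitive.

### 1.1. Existing work.

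Bonald and Proutière [1] showed that proportional fairness is sensitive, except in special topologies. Their criterion does not measure the size of this sensitivity. Two related policies are exactly insensitive: the store-and-forward allocation [2, 15] and Massoulié's modified proportional fairness [9].

For exponential file sizes, Kang, Kelly, Lee and Williams [7] obtained a heavy-traffic diffusion limit with a product-form stationary distribution. They assumed *local traffic*, meaning that every link has a route using that link alone. Ye and Yao [17] weakened this to full row rank of the routing matrix. The stationary distributions were shown to converge in [12, 18]. Vlasiou, Zhang and Zwart [14] extended the diffusion limit to a class of phase-type file sizes, and [16] justified it in steady state.

These are first-order results, and the product form is the same with or without local traffic. The proof in [16] bounds the error in the mean by $O(\epsilon^{-3/4-\delta})$ for every $\delta>0$. Outside the exactly solvable topologies, we know of no earlier identification of the second term, even for exponential file sizes.

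### 1.2. Our results.

We assume equal weights, Poisson arrivals, full row rank, critical load on all links, and file sizes that are finite Erlang mixtures. Let $N_r$ be the stationary number of flows on route $r$. We prove that

$$\mathbb E\Big[\sum_r N_r\Big]=\frac L\epsilon-\frac{\gamma}{\sqrt\epsilon}+o\Big(\frac1{\sqrt\epsilon}\Big),\qquad \gamma=\sum_\ell\gamma_\ell. \tag{1}$$

Each $\gamma_\ell$ is an explicit, insensitive integral. It is positive exactly when link $\ell$ has no local traffic. The link has spare capacity with probability $\gamma_\ell\sqrt\epsilon+o(\sqrt\epsilon)$.

Store-and-forward holds exactly $L(1-\epsilon)/\epsilon$ flows on average. So when local traffic fails, proportional fairness outperforms it by an unbounded number of flows.

We then expand the expectation of every smooth function of $\epsilon N$ whose derivatives grow polynomially. The term of order $\sqrt\epsilon$ depends on the first two moments of the file sizes. It is zero under local traffic, and in every other network it is sensitive for some test function. In a two-link example we show that the mean of each $N_r$ is sensitive at order $1/\sqrt\epsilon$. By Little's law, so is the mean delay on each route.

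### 1.3. Our techniques.

The correction comes from a layer of width about $1/\sqrt\epsilon$ around the faces of the cone. The layer acts as a shift of the reflecting boundary. Such shifts are familiar from Siegmund's corrected diffusion approximation [13], where they have order one. Here the shift is unbounded and varies along each face.

State-space collapse bounds the width of the layer but does not give the distribution inside it. To find that distribution, we show that proportional fairness satisfies partial balance up to an error of order nearly $\epsilon$, away from the intersections of faces. The proof bounds the entropy production relative to the invariant measure of modified proportional fairness [9]. The use of entropy production to obtain local equilibrium comes from hydrodynamic limits [5].

We pass from the layer to the whole distribution through a Poisson equation, as in the generator comparison approach of [3, 6]. The regularity of its solution rests on an eigenvalue bound of Edelen and Li [4].

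### 1.4. Organization.

Section 2 gives the model and Section 3 the results. Section 4 outlines the proof of the expansions, and Section 5 supplies the details. Section 6 proves the sensitivity results, and Section 7 concludes. The Poisson equation is treated in the appendix.

## 2. System model.

**Basic notation.** The indices $\ell,j$ denote links, $r,s$ denote routes, and $i,k$ denote phases. We write $e_\ell,e_k$ for unit vectors and $t^-=\max(-t,0)$. The positive constants $c$ and $M$ may change from line to line, but do not depend on $\epsilon$ or the state. Limits are taken as $\epsilon\downarrow0$ with all other data fixed.

**Network and traffic.** There are $L\ge2$ links with capacities $C=(C_\ell)$, and $R$ routes. Routes are distinct nonempty sets of links; traffic classes using the same links can be merged. The link–route incidence matrix $H$ has columns $H_r$ and rank $L$. A route is *local to $\ell$* if it consists of $\ell$ alone.

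Flows arrive on route $r$ as a Poisson process of rate $(1-\epsilon)\lambda_r>0$, with i.i.d. sizes distributed as $F_r$. All arrivals and sizes are independent. Put

$$\rho_r=\lambda_r\mathbb E[F_r],\qquad d_r=\tfrac12\lambda_r\mathbb E[F_r^2].$$

All links are critically loaded: $H\rho=C$.

**File sizes.** Each $F_r$ is a finite mixture of Erlang distributions. This is the class of [16, Section 6], and we use the phase-type representation given there, with initial law $\iota_r$ and subgenerator $S_r$.

There are $K$ phases in all, and phase $k$ belongs to route $r(k)$. For $r=r(k)$, its load is $\rho_k=\lambda_r(\iota_r(-S_r)^{-1})_k>0$. Let $m_k$ be the mean remaining size of a flow in phase $k$. Then

$$\sum_{r(k)=r}\rho_k=\rho_r,\qquad \sum_{r(k)=r}\rho_km_k=d_r .$$

**Proportionally fair policy.** For a state $n\in\mathbb R_+^K$, write $n_r=\sum_{r(k)=r}n_k$. The route bandwidths $\Lambda_r$ maximize $\sum_rn_r\log\Lambda_r$ subject to $H\Lambda\le C$, with $\Lambda_r=0$ if $n_r=0$. Phase $k$ of route $r$ receives $\Lambda_k=\Lambda_rn_k/n_r$, where $0/0=0$. The unused capacity is $U=C-H\Lambda$.

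Choose Lagrange multipliers, or *prices*, $p\ge0$. Set $q=H^Tp$ and $q_k=q_{r(k)}$. Then

$$n_k=\Lambda_kq_k,\qquad p_\ell U_\ell=0,\qquad C\cdot p=\sum_rn_r .$$

Define $b^{(\ell)}\in\mathbb R^K$ by $b^{(\ell)}_k=\rho_kH_{\ell,r(k)}$. Every state decomposes as

$$n=\sum_\ell p_\ell b^{(\ell)}+\sum_kq_k(\Lambda_k-\rho_k)e_k. \tag{2}$$

**State-space collapse.** Let $N$ be the stationary vector of phase counts. Let $D(n)$ be the Euclidean distance from $n$ to the cone generated by the $b^{(\ell)}$. The following is the only result about the network that we import.

**Proposition 1** ([16, Theorem 3 and Lemma 7], arXiv numbering). *The phase count process is positive recurrent. For every positive integer $M$,*

$$\mathbb E|N|^M=O(\epsilon^{-M}),\qquad \mathbb E[D(N)^M]=O(\epsilon^{-M/2}).$$

## 3. Main results.

### 3.1. The total number of flows.

Let $\varphi(x)=\prod_\ell C_\ell e^{-C_\ell x_\ell}$ on $\mathbb R_+^L$. This is the product-form density of the scaled prices. Let

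$$\mathcal F_\ell=\{x:x_\ell=0,\ x_j>0\text{ for }j\ne\ell\}.$$

For $x\in\mathcal F_\ell$ define

$$v_\ell(x)=\min\Big\{\sum_r\frac{(H^Tx)_r}{\rho_r}\,\mu_r^2:\ \mu\in\mathbb R^R,\ H\mu=e_\ell\Big\}, \tag{3}$$

and set

$$w_\ell=\sqrt{\pi v_\ell/2},\qquad \gamma_\ell=\int_{\mathcal F_\ell}w_\ell\,\varphi .$$

**Theorem 1 (Total number of flows).** *Under the assumptions of Section 2, expansion (1) holds, and*

$$\mathbb P(U_\ell>0)=\gamma_\ell\sqrt\epsilon+o(\sqrt\epsilon).$$

*Moreover, $\gamma_\ell=0$ if and only if some route is local to $\ell$.*

Thus $\epsilon\,\mathbb E\sum_rN_r$ equals the mean number of fully used links, up to $o(\sqrt\epsilon)$.

Here is the intuition for (3). Suppose the $n_r$ were independent Poisson variables with means $\rho_r(H^Tx)_r$. Then $z=\sum_r\mu_rn_r/\rho_r$ would be the best linear unbiased estimate of $x_\ell$, with variance $v_\ell$. Link $\ell$ has spare capacity roughly when $z<0$. The density of $z$ is locally flat for $z>0$ and has a Gaussian tail for $z<0$. That tail has the same mass as a flat piece of length $w_\ell$.

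### 3.2. The stationary distribution.

Put $\Gamma=H\operatorname{diag}(d)H^T$ and $A=\Gamma^{-1}$, and define

$$\mathcal Gf=\varphi^{-1}\operatorname{div}(\varphi A\nabla f)=\operatorname{tr}(A\nabla^2f)-C^TA\nabla f .$$

Let $\mathcal P$ denote the smooth functions whose derivatives of all orders, including order zero, grow at most polynomially. Let $\theta(x)$ be the second smallest of $|x_1|,\dots,|x_L|$. It measures the distance to the *edges*, where two faces meet.

**Lemma 1 (Poisson equation).** *There is $\beta\in(0,1)$ with the following property. For each $g\in\mathcal P$, the problem*

$$\mathcal Gf=\int g\varphi-g\ \text{ in }(0,\infty)^L,\qquad (A\nabla f)_\ell=0\ \text{ on }\mathcal F_\ell\text{ for all }\ell,$$

*has a solution $f\in C^1(\mathbb R_+^L)$ with $f$ and $\nabla f$ of polynomial growth. It is unique up to a constant. The field $\tau=A\nabla f$ is smooth where $\theta>0$, and*

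$$|\nabla^m\tau(x)|\le c(1+|x|)^M\theta(x)^{\beta-m},\qquad m=1,2,3. \tag{4}$$

By (4), the following integrals converge absolutely:

$$\Pi(g)=-\sum_\ell\int_{\mathcal F_\ell}w_\ell\,(\partial_\ell\tau_\ell)\,\varphi .$$

**Theorem 2 (Second-order expansion).** *Under the assumptions of Section 2, let $G\in\mathcal P$ be a function on $\mathbb R^R$, and let $g(x)=G(\operatorname{diag}(\rho)H^Tx)$. Then*

$$\mathbb E\,G\big((\epsilon N_r)_r\big)=\int g\varphi+\sqrt\epsilon\,\Pi(g)+o(\sqrt\epsilon).$$

### 3.3. Sensitivity.

**Theorem 3 (Dichotomy).** *In the setting of Section 2, fix the network, the arrival rates and the mean file sizes. If every link has a local route, then $\Pi=0$. Otherwise there are a smooth, compactly supported $G$ and two choices of hyperexponential file size distributions with the given means for which the values $\Pi(g)$ differ.*

**Theorem 4 (Sensitive means).** *In the setting of Section 2, take two links and the routes $a=\{1\}$ and $b=\{1,2\}$. Then*

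$$\gamma=\frac{\pi}{2\sqrt2}\sqrt{\frac{\rho_b}{\rho_a}},$$

*and there is a constant $B>0$ such that*

$$\mathbb EN_a=\frac{\rho_a}{C_1\epsilon}+\frac B{\sqrt\epsilon}+o\Big(\frac1{\sqrt\epsilon}\Big),\qquad
\mathbb EN_b=\frac{C_1+\rho_b}{C_1\epsilon}-\frac{\gamma+B}{\sqrt\epsilon}+o\Big(\frac1{\sqrt\epsilon}\Big).$$

*Let $\bar m_r=\mathbb E[F_r^2]/(2\mathbb E[F_r])$. If $\bar m_a>\bar m_b$, then $B\le\gamma\bar m_b/(\bar m_a-\bar m_b)$.*

So $B$ is always positive, but tends to zero as the variance of $F_a$ grows with its mean fixed. Both route means are therefore sensitive at order $1/\sqrt\epsilon$.

## 4. Proof outline of Theorems 1 and 2.

An event is *negligible* if its probability is $O(\epsilon^M)$ for every $M$. The variables we integrate over such events have second moments bounded by a power of $1/\epsilon$, so these events can be discarded.

We also use a small parameter $\delta>0$. The notation $\tilde O(\epsilon^a)$ means $O(\epsilon^{a-M\delta})$ with $M$ independent of $\delta$. We fix $\delta$ small enough for the finitely many comparisons of exponents below.

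### 4.1. Step 1: an equation for the workloads.

Define the linear maps

$$\alpha(n)=A\sum_km_kn_kH_{r(k)},\qquad n^\perp=n-\sum_\ell\alpha_\ell(n)b^{(\ell)} .$$

They satisfy $\alpha(b^{(\ell)})=e_\ell$. The next lemma strengthens the square-root estimate for $|p-\alpha|$ in [16] to a linear one.

**Lemma 2.** *For all $n\in\mathbb R_+^K$,*

$$|p-\alpha|+|n^\perp|+\max_kq_k|\Lambda_k-\rho_k|\le cD(n).$$

Let $V_\ell$ be the total remaining size of the flows using link $\ell$ in steady state, and put $X=\epsilon AV$. Given $N$, the remaining sizes are independent, with means $m_k$ and bounded moments of each order. Hence

$$\mathbb E[X\mid N]=\epsilon\alpha(N).$$

Proposition 1, Lemma 2 and Rosenthal's inequality give, in every $L^M$ norm,

$$\|X\|_M=O(1),\qquad \|X-\epsilon\alpha\|_M+\|X-\epsilon p\|_M+\epsilon\|N^\perp\|_M=O(\sqrt\epsilon). \tag{5}$$

In particular, for each fixed $a<1/2$ and outside a negligible event,

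$$X_\ell\ge-\epsilon^a\ \text{ for all }\ell,\qquad |X_\ell|\le\epsilon^a\ \text{ whenever }U_\ell>0. \tag{6}$$

For a random variable $Y$, write $\nu_\ell[Y]=\mathbb E[U_\ell Y]/\epsilon$. Conservation of work gives $\nu_\ell[1]=C_\ell$.

**Lemma 3.** *Suppose $f\in C^3(\mathbb R^L)$ and its derivatives up to order three are bounded by $c\epsilon^{-M}(1+|x|)^M$. Then*

$$\Big|\mathbb E\,\mathcal Gf(X)+\sum_\ell\nu_\ell[(A\nabla f)_\ell(X)]\Big|\le c\epsilon\Big(1+\mathbb E\sup_{|y-X|\le\sqrt\epsilon}\big(|\nabla^2f(y)|+|\nabla^3f(y)|\big)\Big).$$

The next lemma says that the edges carry little mass. It is a quantitative analogue of the boundary property of reflected Brownian motion in [11].

**Lemma 4.** *Fix $a\in(0,1/2)$, $\sigma\in(0,1)$ and $M$, and let $\eta=\epsilon^a$. Then*

$$\mathbb E\big[(1+|X|)^M(\eta+\theta(X))^{\sigma-2}\big]+\nu_\ell\big[(1+|X|)^M(\eta+\theta(X))^{\sigma-1}\big]=O(1), \tag{7}$$

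$$\mathbb E\big[(\eta+\theta(X))^{\sigma-1};\ |X_\ell|\le\eta\big]=O(\eta). \tag{8}$$

### 4.2. Step 2: approximate partial balance.

An insensitive policy satisfies $\mathbb E[\Lambda_k\phi(N)]=(1-\epsilon)\rho_k\mathbb E[\phi(N+e_k)]$ exactly. Proportional fairness nearly does.

**Lemma 5.** *Let $\phi$ have polynomial growth and vanish where $\theta(\epsilon\alpha(n))<2\epsilon^\delta$. Uniformly in $\phi$,*

$$\big|\mathbb E[\Lambda_k\phi(N)]-\rho_k\mathbb E[\phi(N+e_k)]\big|\le\tilde O(\epsilon)\Big(\mathbb E\max_{|n-N|\le2}\phi(n)^2\Big)^{1/2}.$$

### 4.3. Step 3: the boundary layer.

Fix $\ell$, and let $\hat\alpha$ be $\alpha$ with its $\ell$th coordinate set to zero. Call a function $h=h_\epsilon$ on $\{x_\ell=0\}$ *admissible* if:

- it vanishes unless $2\epsilon^\delta\le x_j\le\epsilon^{-\delta}$ for all $j\ne\ell$;
- it and its first two derivatives are $\tilde O(1)$.

**Lemma 6.** *Let $h$ be admissible, and evaluate $h$ and $w_\ell$ at $\epsilon\hat\alpha(N)$. Then*

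$$\mathbb E[hU_\ell\alpha_\ell]=-\sqrt\epsilon\,\nu_\ell[hw_\ell]+\tilde O(\epsilon^{3/4}). \tag{9}$$

*If $h\ge0$, then also*

$$\mathbb E[h;\,U_\ell>0]=(1+O(\epsilon^\delta))\sqrt\epsilon\,\nu_\ell[hw_\ell]+\tilde O(\epsilon^{3/4}). \tag{10}$$

To obtain Theorem 2, we insert a smoothed solution of the Poisson equation into Lemma 3. The boundary terms are close to $\nu_\ell[X_\ell\,\partial_\ell\tau_\ell]$, and (9) evaluates them.

## 5. Proofs of Theorems 1 and 2.

### 5.1. Proof of Lemma 2.

Let $\bar n=\sum_\ell\bar p_\ell b^{(\ell)}$, with $\bar p\ge0$, be the point of the cone nearest to $n$. We have $\alpha(\bar n)=\bar p$, $\bar n^\perp=0$ and $q_k(\Lambda_k-\rho_k)=n_k-\rho_kq_k$. So it suffices to prove $|p-\bar p|\le cD$.

Suppose this fails. Then along some sequence of states, $D/|p-\bar p|\to0$ and $(p-\bar p)/|p-\bar p|$ tends to a unit vector $y$. Far along the sequence, $y_\ell>0$ forces $p_\ell>0$ and hence $U_\ell=0$. Thus $y\cdot U\le0$.

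On the other hand,

$$q_r(\rho_r-\Lambda_r)=\rho_r(H^T(p-\bar p))_r-(n_r-\bar n_r).$$

Whenever $(H^Ty)_r\ne0$, the difference $\rho_r-\Lambda_r$ therefore eventually has the same strict sign. Full rank gives $H^Ty\ne0$, so $y\cdot U=(H^Ty)\cdot(\rho-\Lambda)>0$. This is a contradiction. ∎

### 5.2. Proofs of Lemmas 3 and 4.

*Proof of Lemma 3.* The vector $V$ has velocity $U-C$ and jumps by $F_rH_r$ at an arrival on route $r$. Stationarity gives

$$0=\epsilon\,\mathbb E[(U-C)^TA\nabla f(X)]+(1-\epsilon)\sum_r\lambda_r\mathbb E[f(X+\epsilon F_rAH_r)-f(X)],$$

with $F_r$ independent of $X$. Jumps longer than $\sqrt\epsilon$ are negligible. Expand to second order, use $\sum_r\rho_rH_r=C$ and $\sum_rd_rH_rH_r^T=\Gamma$, and divide by $\epsilon^2$. ∎

*Proof of Lemma 4.* First take $f=(\mathbf 1^T\Gamma x)^{M+1}$ in Lemma 3. Since $\Gamma X=\epsilon V\ge0$, this gives $\nu_\ell[|X|^M]=O(1)$. As $\sigma$ is arbitrary, Hölder's inequality reduces (7) to the case $M=0$.

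For a nonempty set $S$ of links, define

$$R_S=\big(\eta^2+x_S^T(A_{SS})^{-1}x_S\big)^{1/2},\qquad \psi_S=\mathbf 1^T(A_{SS})^{-1}x_S .$$

For $\ell\in S$ we have $(A\nabla R_S)_\ell=x_\ell/R_S$ and $(A\nabla\psi_S)_\ell=1$. If $|S|\ge2$, then

$$\operatorname{tr}(A\nabla^2R_S^\sigma)\ge\sigma(|S|+\sigma-2)R_S^{\sigma-2}\ge\sigma^2R_S^{\sigma-2}.$$

Let $f=R_S^\sigma+\kappa\psi_SR_S^{\sigma-1}$, with $\kappa>0$ small and fixed. Then

$$\mathcal Gf\ge\tfrac12\sigma^2R_S^{\sigma-2}-c,\qquad |\nabla^mf|\le cR_S^{\sigma-m}\quad(m\le3).$$

By (6), we may assume $|X_j|=o(\eta)$ whenever $U_j>0$. On this event, $(A\nabla f)_j\ge\frac\kappa2R_S^{\sigma-1}$ if $j\in S$, and $R_S\ge cR_{S\cup\{j\}}$ if $j\notin S$. The error in Lemma 3 can be absorbed because $\epsilon/\eta\to0$. We obtain

$$\mathbb E[R_S^{\sigma-2}]+\sum_{j=1}^L\nu_j[R_S^{\sigma-1}]\le c+c\sum_{j\notin S}\nu_j[R_{S\cup\{j\}}^{\sigma-1}].$$

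Downward induction on $|S|$ bounds the left side for all $|S|\ge2$. Since $\eta+\theta$ is comparable to $\min_{|S|=2}R_S$, this proves (7).

For (8), take $S=\{\ell,j\}$ and $f=R_{\{\ell\}}R_S^{\sigma-1}$. Put $Y=\eta^2R_{\{\ell\}}^{-3}R_S^{\sigma-1}$. Differentiation gives

$$\mathcal Gf\ge Y-c(1+R_S^{\sigma-2}),\qquad |\nabla f|\le cR_S^{\sigma-1},$$

$$|\nabla^2f|+|\nabla^3f|\le c\eta^{-1}(Y+R_S^{\sigma-2}).$$

Lemma 3 and (7) yield $\mathbb EY=O(1)$. On $\{|X_\ell|\le\eta\}$ we have $Y\ge c\eta^{-1}R_S^{\sigma-1}$. Summing over $j\ne\ell$ proves (8). ∎

### 5.3. Proof of Lemma 5 (Approximate partial balance).

Call $n\in\mathbb R_+^K$ *regular* if

$$D(n)\le\epsilon^{-1/2-\delta},\qquad |n|\le\epsilon^{-1-\delta},\qquad \theta(\epsilon\alpha(n))\ge\epsilon^{2\delta}.$$

Our estimates for regular states also hold within a bounded distance of them.

**Claim 1.** *At a regular state:*

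1. *every nonlocal route $s$ has $n_s\ge c\epsilon^{2\delta-1}$;*
2. *every occupied route has $\Lambda_r=\rho_r+\tilde O(\sqrt\epsilon)$;*
3. *if $r$ is local to $\ell$, then $U_\ell=0$ when $n_r>0$, while $U_\ell\ge\rho_r/2$ and $q_r=0$ when $n_r=0$.*

*Proof.* By Lemma 2, at most one price is below $\epsilon^{2\delta-1}/2$. So $q_s\ge\epsilon^{2\delta-1}/2$ on nonlocal routes, and Lemma 2 gives (1) and (2) of the claim for those routes. If $r$ is local to $\ell$, all other routes through $\ell$ are nonlocal, so $\Lambda_r+U_\ell=\rho_r+\tilde O(\sqrt\epsilon)$. The rest follows from $n_r=\Lambda_rp_\ell$ and $p_\ell U_\ell=0$. ∎

Put $u_k=\Lambda_k/\rho_k$, $u_0=1-\epsilon$ and $e_0=0$. Define

$$y_k=n_k-\frac{\rho_k}{\rho_{r(k)}}n_{r(k)},\qquad \chi(n)=1+\sum_k\frac{y_k^2}{1+n_{r(k)}} .$$

We have $|y_k|\le\min(n_{r(k)},cD)$, and $\chi$ changes by a bounded amount between neighbouring states.

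Our reference measure is $e^{-\Psi}$, where

$$\Psi(n)=\sum_rn_r\log\frac{\Lambda_r(n)}{\rho_r}-\sum_r\log\Big(n_r!\prod_{r(k)=r}\frac{(\rho_k/\rho_r)^{n_k}}{n_k!}\Big).$$

**Claim 2.** *At a regular integer state,*

$$\Psi(n+e_k)-\Psi(n)=\log u_k(n+e_k)+\tilde O(\epsilon),\qquad 0\le\Psi(n)\le\tilde O(1)\chi(n).$$

*Proof.* Let $r=r(k)$, $\Lambda=\Lambda(n+e_k)$ and $\Lambda^t=\Lambda(n+te_k)$ for $0<t\le1$. By the envelope theorem, the error in the first formula equals $\int_0^1\log(\Lambda^t_r/\Lambda_r)\,dt$.

Strong concavity of the logarithm and the optimality of the two allocations give

$$c\sum_sn_s(\Lambda_s-\Lambda^t_s)^2\le\sum_s(n+e_k)_s\log\frac{\Lambda_s}{\Lambda_s^t}\le(1-t)\log\frac{\Lambda_r}{\Lambda^t_r}.$$

By Claim 1, the right side is at most $c|\Lambda_r-\Lambda_r^t|$. Moreover,

$$|\Lambda_r-\Lambda_r^t|\le\sum_{s\text{ nonlocal}}|\Lambda_s-\Lambda_s^t|.$$

This is trivial if $r$ is nonlocal. If $r$ is local, it holds because its link is full under both allocations. The lower bound on $n_s$ now gives $|\Lambda_r-\Lambda^t_r|=\tilde O(\epsilon)$, proving the first formula.

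The first sum in $\Psi$ is nonnegative because $\rho$ is feasible. Since $\sum_rq_r(\Lambda_r-\rho_r)=-p\cdot U=0$, that sum is at most

$$\sum_rn_r(\Lambda_r/\rho_r-1)=\sum_rq_r(\Lambda_r-\rho_r)^2/\rho_r=\tilde O(1).$$

The other terms of $\Psi$ are negative logarithms of multinomial probabilities. By Stirling's formula and the chi-square bound on relative entropy, they are at most $c\chi+c\log(2+|n|)$. ∎

*The probability fluxes.* For $i,k\in\{0,\dots,K\}$, the transition $n+e_i\to n+e_k$ has rate $Q_{ik}u_i(n+e_i)$. For distinct phases $i,k$ of a route $r$,

$$Q_{0k}=\lambda_r(\iota_r)_k,\qquad Q_{ik}=\rho_i(S_r)_{ik},\qquad Q_{i0}=\rho_i(-S_r\mathbf 1)_i .$$

All other entries are zero. The matrix $Q$ is irreducible, and the definition of $\rho_k$ gives

$$\sum_kQ_{ik}=\sum_kQ_{ki}\quad\text{for all }i. \tag{11}$$

Let $P$ be the law of $N$, and put

$$a_i(n)=P(n+e_i)u_i(n+e_i),\qquad \bar a=\sum_{i=0}^Ka_i .$$

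Exact partial balance would say that all the $a_i(n)$ are equal.

Each flow receives rate at least $c/(1+|n|)$, and the total transition rates are bounded. The balance equations and the irreducibility of $Q$ therefore give

$$|\log P(n+e_i)-\log P(n+e_k)|\le c\log(2+|n|).$$

Splitting according to whether $|N|\le e^{t/(2K)}$ shows that $\mathbb P(P(N)\le e^{-t})\le c\epsilon^{-1}e^{-t/(2K)}$. Together these bounds imply

$$\sum_n\bar a(n)\,|\log P(n+e_k)|^M=O(\log^M(1/\epsilon)). \tag{12}$$

*The entropy estimate.* We localize with the weight

$$Z(n)=\exp\big(-\epsilon^{-2\delta}\max\{\epsilon^\delta-\theta(\epsilon\alpha(n)),0\}\big).$$

It satisfies $Z(n+e_k)/Z(n)=1+\tilde O(\epsilon)$ everywhere. Irregular states contribute $O(\epsilon^M)$, for every $M$, to the weighted sums below. Indeed, either $Z\le e^{1-\epsilon^{-\delta}}$ there, or they lie in a negligible event. Define

$$I=\sum_nZ\sum_k\frac{(a_k-a_0)^2}{\bar a},\qquad J=\mathbb E[Z\chi^2]<\infty .$$

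Let $\Phi=\log P+\Psi$. We can write

$$(Z\Phi)(n+e_i)=Z(n)\big[\log a_i(n)+\Psi(n)+\omega_i(n)\big],$$

where

$$\omega_i(n)=\Psi(n+e_i)-\Psi(n)-\log u_i(n+e_i)+\Big(\frac{Z(n+e_i)}{Z(n)}-1\Big)\Phi(n+e_i).$$

The function $Z\Phi$ is integrable, so its mean drift is zero. Using (11), this says

$$\sum_nZ\sum_{i,k}Q_{ik}\Big(a_i\log\frac{a_i}{a_k}-a_i+a_k\Big)=\sum_nZ\sum_{i,k}Q_{ik}(a_i-a_0)(\omega_k-\omega_i).$$

Each bracket on the left is at least $(\sqrt{a_i}-\sqrt{a_k})^2$. By irreducibility, the left side is at least $cI$. Cauchy–Schwarz on the right, followed by Claim 2 and (12), gives

$$I\le c\sum_nZ\bar a\,|\omega|^2\le\tilde O(\epsilon^2)(1+J). \tag{13}$$

Cauchy–Schwarz also gives, for any $\phi$ of polynomial growth,

$$\Big|\sum_n(a_k-a_i)\phi\Big|\le c\sqrt I\,\Big(\sum_n\bar a\,\phi^2/Z\Big)^{1/2}. \tag{14}$$

*Bounding $J$.* Fix $k$, let $r=r(k)$, and take $\phi=Zy_k^3/(1+n_r)$. Average (14) over the phases $i$ of route $r$, with weights $\rho_i/\rho_r$. We use

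$$\sum_na_i\phi=\mathbb E[u_i(N)\phi(N-e_i)],\qquad u_k-\sum_{r(i)=r}\frac{\rho_i}{\rho_r}u_i=\frac{\Lambda_ry_k}{\rho_kn_r}.$$

At regular states, the increments of $\phi$ are $O(Z\chi)$, and $\phi^2/Z\le\tilde O(\epsilon^{-1})Z\chi^2$. Also $\Lambda_r\ge c$ there if $n_r>0$. Summing over $k$, we get

$$J\le c+c\,\mathbb E[Z\chi]+\tilde O(\epsilon^{-1/2})\sqrt{I(1+J)}.$$

By (13), the right side is at most $c+c\sqrt J+\tilde O(\sqrt\epsilon)(1+J)$. Hence $J=O(1)$ and $I=\tilde O(\epsilon^2)$.

Finally, for $\phi$ as in Lemma 5, apply (14) with $i=0$ to the function $n\mapsto\phi(n+e_k)$. The weight $Z$ equals one on its support. The factor $1-\epsilon$ in $a_0$ is absorbed in the error. ∎

### 5.4. Proof of Lemma 6 (Boundary layer).

We work on the support of $h$, where irregular states are negligible.

*Coordinates.* Let $\hat q=H^T\hat\alpha$ and $v=v_\ell(\hat\alpha)$, and let $\mu$ be the minimizer in (3) at $\hat\alpha$. Its multiplier $\vartheta$ satisfies

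$$\hat q_r\mu_r/\rho_r=(H^T\vartheta)_r,\qquad \vartheta_\ell=v. \tag{15}$$

If a route is local to $\ell$, then $\mu$ is the unit vector of that route, and $\vartheta=0$. Otherwise $\vartheta=(H\operatorname{diag}(\rho/\hat q)H^T)^{-1}e_\ell$. In both cases the derivatives of $\mu$ of order $m\le2$ in $n$ are $\tilde O(\epsilon^m)$. In the second case the same holds for $\epsilon v$ and $(\epsilon v)^{-1}$.

Define

$$z=\sum_r\frac{\mu_rn_r}{\rho_r},\qquad \xi=\alpha_\ell-z=\kappa\cdot n,\qquad \kappa_k=\partial_k\alpha_\ell-\frac{\mu_{r(k)}}{\rho_{r(k)}} .$$

Since $H\mu=e_\ell$, we have $\kappa\cdot b^{(j)}=0$ for all $j$, so $\xi=\kappa\cdot n^\perp$. Moving in the direction $b^{(\ell)}$ therefore increases $z$ at unit rate and leaves $h$, $v$ and $\xi$ unchanged. At regular states,

$$\xi=\tilde O(\epsilon^{-1/2}),\qquad \partial_kz=\frac{\mu_{r(k)}}{\rho_{r(k)}}+\tilde O(\sqrt\epsilon),\qquad \nabla^2z=\tilde O(\epsilon). \tag{16}$$

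Choose $T=\epsilon^{-1/2-M\delta}$, with $M$ so large that $|\alpha_\ell-p_\ell|+|\xi|+\sqrt v\le T/2$ at regular states. The *layer* consists of the regular states in the support of $h$ with $|\alpha_\ell|\le3T$. By (8), it has probability $\tilde O(\sqrt\epsilon)$. It contains all regular states of the support with $z\le2T$. At regular states, $U_\ell>0$ implies $|z|\le T/2$.

On the layer, $U_j=0$ for $j\ne\ell$, and $q-\hat q=\tilde O(\epsilon^{-1/2})$. By (2), Claim 1 and (15),

$$z=p_\ell+\sum_r\frac{\mu_r\hat q_r}{\rho_r}(\Lambda_r-\rho_r)+\tilde O(1)=p_\ell-vU_\ell+\tilde O(1). \tag{17}$$

An empty route local to $\ell$ causes no error here, because $q_r=\hat q_r=0$ for it.

*Integration by parts.* Each test function $\phi$ below has $h$ as a factor and vanishes near the regular states outside the layer. Near the layer it is $\tilde O(\epsilon^{-1/2})$, and its gradient has Lipschitz constant $\tilde O(\sqrt\epsilon)$. For such functions, Lemma 5 and Taylor's formula give

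$$\mathbb E[(\Lambda_k-\rho_k)\phi]=\rho_k\mathbb E[\partial_k\phi]+\tilde O(\epsilon^{3/4}). \tag{18}$$

Summing over the phases that use link $\ell$ gives

$$\mathbb E[U_\ell\phi]=-\mathbb E[b^{(\ell)}\cdot\nabla\phi]+\tilde O(\epsilon^{3/4}). \tag{19}$$

*The contribution of $\xi$.* Let $\psi_0$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Taking $\phi=h\xi\psi_0(z/T)$ in (19) yields

$$\mathbb E[hU_\ell\xi]=-T^{-1}\mathbb E[h\xi\psi_0'(z/T)]+\tilde O(\epsilon^{3/4}). \tag{20}$$

Put $\tilde q_k=\hat q_{r(k)}+zH_{\ell,r(k)}$. On the part of the layer where $z\ge T$, (2) gives

$$\xi=\sum_k\kappa_kq_k(\Lambda_k-\rho_k)=\sum_k\kappa_k\tilde q_k(\Lambda_k-\rho_k)+\tilde O(1).$$

To check the last step, note that $q_k-\tilde q_k=\tilde O(1)$ on a route local to $\ell$, by (17). On every other route, $q_k-\tilde q_k=\tilde O(\epsilon^{-1/2})$ and $\Lambda_k-\rho_k=\tilde O(\sqrt\epsilon)$, by Lemma 2.

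Apply (18) to $\phi_k=T^{-1}h\kappa_k\tilde q_k\psi_0'(z/T)$ and sum over $k$. On the layer,

$$\sum_k\rho_k\partial_k\phi_k=T^{-2}h\psi_0''(z/T)\sum_k\rho_k\kappa_k\tilde q_k\partial_kz+\tilde O(\sqrt\epsilon).$$

By (15) and (16), the sum on the right equals

$$\sum_j\vartheta_j\,\kappa\cdot b^{(j)}+\tilde O(\epsilon^{-1/2})=\tilde O(\epsilon^{-1/2}).$$

Thus $\sum_k\rho_k\mathbb E[\partial_k\phi_k]=\tilde O(\epsilon)$, and (20) becomes

$$\mathbb E[hU_\ell\xi]=\tilde O(\epsilon^{3/4}). \tag{21}$$

*The contribution of $z$.* Suppose first that a route $r$ is local to $\ell$. Then $w_\ell=0$, and $U_\ell z=U_\ell n_r/\rho_r=0$. So (21) proves (9). By Claim 1 and $\mathbb EU_\ell=\epsilon C_\ell$, we have $\mathbb E[h;U_\ell>0]=\tilde O(\epsilon)$, which proves (10).

Now suppose no route is local to $\ell$, and put $t=z/\sqrt v$. On the layer, $t=\tilde O(1)$. Equation (17) and $p_\ell U_\ell=0$ give

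$$\sqrt v\,U_\ell=t^-+\tilde O(\sqrt\epsilon),\qquad \{t\le-\epsilon^\delta\}\subseteq\{U_\ell>0\}\subseteq\{t\le\epsilon^\delta\}. \tag{22}$$

Let $\varrho$ be a locally Lipschitz function that vanishes on $[1,\infty)$, with $|\varrho|+|\varrho'|\le\tilde O(1)(1+t^2)$. Define

$$\bar\varrho=\int_{\mathbb R}\varrho(s)e^{-(s^-)^2/2}ds,\qquad
\psi(t)=e^{(t^-)^2/2}\int_{-\infty}^t\big(\varrho(s)-\bar\varrho\,s^-\big)e^{-(s^-)^2/2}ds .$$

Then $\psi$ vanishes on $[1,\infty)$ and solves $\psi'+t^-\psi=\varrho-\bar\varrho\,t^-$. It and its first two derivatives are bounded by $\tilde O(1)$ times a polynomial. Take $\phi=h\sqrt v\,\psi(t)$ in (19) and use (22). This gives

$$\mathbb E[h\varrho(t)]=\bar\varrho\,\mathbb E[h\sqrt v\,U_\ell]+\tilde O(\epsilon^{3/4})=\bar\varrho\sqrt{2\epsilon/\pi}\;\nu_\ell[hw_\ell]+\tilde O(\epsilon^{3/4}). \tag{23}$$

For $\varrho=(t^-)^2$ we have $\bar\varrho=\sqrt{\pi/2}$. Since $U_\ell z=-(t^-)^2+\tilde O(\sqrt\epsilon)$ on the layer, (21) and (23) prove (9).

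By (22), the indicator of $\{U_\ell>0\}$ lies between two functions $\varrho(t)$ with Lipschitz constant $\epsilon^{-\delta}$ and $\bar\varrho=\sqrt{\pi/2}+O(\epsilon^\delta)$. Applying (23) to both proves (10). ∎

### 5.5. Proof of Theorem 2 (Second-order expansion).

Let $f$ and $\tau$ be given by Lemma 1, and set $\eta=\epsilon^{1/2-\delta\beta/4}$.

**(i) Smoothing.** Choose a signed kernel $\omega\in C_c^\infty((3,4)^L)$ with integral one and vanishing first moments. Extend $f$ by zero outside the orthant, and put

$$f^\eta(x)=\int f(x+\eta y)\,\omega(y)\,dy,\qquad \tau^\eta=A\nabla f^\eta .$$

If all $x_j\ge-2\eta$, the integral involves only interior points of the orthant. There (4) gives

$$\mathcal Gf^\eta=\int g\varphi-g+O(\eta^2(1+|x|)^M),\qquad |\nabla^m\tau^\eta|\le c(1+|x|)^M(\eta+\theta)^{\beta-m}.$$

Lemma 3, (6) and (7) now yield

$$\mathbb Eg(X)-\int g\varphi=\sum_\ell\nu_\ell[\tau^\eta_\ell(X)]+O(\eta^2). \tag{24}$$

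Since $\tau_\ell=0$ on $\mathcal F_\ell$, we can integrate (4) in the direction $e_\ell$. On $\{U_\ell>0\}$, outside a negligible event, this gives

$$|\tau_\ell^\eta(X)|\le c\eta(1+|X|)^M(\eta+\theta(X))^{\beta-1}. \tag{25}$$

**(ii) First-order limits.** By (7) and (25), the right side of (24) is $O(\eta)$. This argument applies to every $g\in\mathcal P$, so $X$ converges in law to the density $\varphi$.

Next apply Lemma 3 to $x_\ell\phi(x)$, where $\phi$ is smooth with compact support in $\{x:x_j>0\text{ for }j\ne\ell\}$. By (6) and the divergence theorem,

$$A_{\ell\ell}\,\nu_\ell[\phi(X)]\longrightarrow-\int\varphi\,\mathcal G(x_\ell\phi)=A_{\ell\ell}\int_{\mathcal F_\ell}\phi\,\varphi .$$

Both $\nu_\ell$ and the restriction of $\varphi$ to $\mathcal F_\ell$ have mass $C_\ell$. Hence the distribution of $X$ under $\nu_\ell$ converges weakly to that restriction. The same holds for $\epsilon\hat\alpha$.

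**(iii) The boundary terms.** Choose an admissible $\zeta$ with values in $[0,1]$ that equals one when $3\epsilon^\delta\le x_j\le\epsilon^{-\delta}/2$ for all $j\ne\ell$. Evaluate it at $\epsilon\hat\alpha$.

On $\{U_\ell>0,\ \zeta<1\}$ we may assume $\theta(X)\le4\epsilon^\delta$. So (25) and (7), with $\sigma=\beta/2$, give

$$\nu_\ell[(1-\zeta)|\tau_\ell^\eta(X)|]\le c\eta\,\epsilon^{\delta\beta/2}=o(\sqrt\epsilon).$$

On $\{U_\ell>0,\ \zeta>0\}$, expand $\tau_\ell$ about $\epsilon\hat\alpha\in\mathcal F_\ell$. Its value and tangential derivatives vanish there, and $\omega$ has vanishing first moments. Therefore

$$\tau^\eta_\ell(X)=X_\ell\,\partial_\ell\tau_\ell(\epsilon\hat\alpha)+\tilde O(\epsilon).$$

The function $h=\zeta\,\partial_\ell\tau_\ell$ is admissible by (4). Conditioning on $N$ and applying (9),

$$\nu_\ell[hX_\ell]=\mathbb E[hU_\ell\alpha_\ell]=-\sqrt\epsilon\,\nu_\ell[hw_\ell]+o(\sqrt\epsilon).$$

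By (4) and (7), some power of $|hw_\ell|$ greater than one has bounded $\nu_\ell$-integral. So (ii) gives $\nu_\ell[hw_\ell]\to\int_{\mathcal F_\ell}w_\ell(\partial_\ell\tau_\ell)\varphi$. Substituting in (24),

$$\mathbb Eg(X)=\int g\varphi+\sqrt\epsilon\,\Pi(g)+o(\sqrt\epsilon). \tag{26}$$

**(iv) From workloads to flow counts.** Regard $G$ as a function of the phase counts. The vector $\epsilon N-\sum_\ell X_\ell b^{(\ell)}$ has conditional mean $\epsilon N^\perp$ given $N$. By (5), it is $O(\sqrt\epsilon)$ in every $L^M$. Taylor expansion about $\epsilon N$ gives

$$\mathbb EG(\epsilon N)-\mathbb Eg(X)=\epsilon\,\mathbb E[\nabla G(\epsilon N)\cdot N^\perp]+O(\epsilon).$$

By (2), $N^\perp$ is a fixed linear function of the variables $q_k(\Lambda_k-\rho_k)$. It therefore suffices to show that, for each $G_1\in\mathcal P$,

$$\mathbb E[G_1(\epsilon N)\,q_k(\Lambda_k-\rho_k)]=o(\epsilon^{-1/2}).$$

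Insert a smooth cutoff $\zeta^*(\epsilon\alpha)$ that vanishes if some $\epsilon\alpha_j<2\epsilon^\delta$, equals one if all $\epsilon\alpha_j\ge3\epsilon^\delta$, and has gradient $O(\epsilon^{-\delta})$. This costs $o(\epsilon^{-1/2})$, because $\zeta^*\to1$ in probability. Now write

$$q_k(\Lambda_k-\rho_k)=N_k(u_k-1)-\rho_kq_k(u_k-1)^2 .$$

Lemma 5, with $\phi=\zeta^*G_1(\epsilon n)\,n_k$, shows that the first term contributes $\tilde O(1)$.

By Lemma 2, the second term has size at most $cD\min(1,D/q_k)$. Here $D/q_k\to0$ in probability, since $\epsilon q_k$ has a strictly positive limit in law. So this term is $o(\epsilon^{-1/2})$ in $L^2$. Together with (26), this proves the theorem. ∎

### 5.6. Proof of Theorem 1 (Total number of flows).

Take $G(y)=\sum_ry_r$, so that $g(x)=C\cdot x$ and $\int g\varphi=L$. The Poisson equation is solved by $f=x^T\Gamma x/2$. Thus $\tau(x)=x$, whatever the second moments are, and $\Pi(g)=-\gamma$. Theorem 2 gives (1).

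Take $\zeta$ and $\eta$ as in Section 5.5. By (10) and the convergence of $\nu_\ell$,

$$\mathbb E[\zeta;\,U_\ell>0]=\gamma_\ell\sqrt\epsilon+o(\sqrt\epsilon).$$

Up to a negligible term, $\mathbb E[1-\zeta;\,U_\ell>0]$ is at most $\mathbb P(|X_\ell|\le\eta,\ \theta(X)\le4\epsilon^\delta)$. By (8) with $\sigma=1/2$, this is $O(\eta\epsilon^{\delta/2})=o(\sqrt\epsilon)$.

Finally, on $\mathcal F_\ell$ the coefficient $(H^Tx)_r$ in (3) vanishes only for a route local to $\ell$. So $v_\ell\equiv0$ if such a route exists, and $v_\ell>0$ otherwise. ∎

## 6. Proofs of Theorems 3 and 4.

### 6.1. Proof of Theorem 3 (Dichotomy).

Under local traffic every $w_\ell$ vanishes, so $\Pi=0$.

Now let $\ell$ be a link with no local route. Suppose that the restriction of $\Pi$ to $C_c^\infty(\mathbb R^L)$ is the same for all hyperexponential choices. We derive a contradiction. This suffices, since by full rank every $g\in C_c^\infty(\mathbb R^L)$ arises from a smooth, compactly supported $G$.

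Hyperexponential laws with the given means realize every $d$ with large enough entries. Also, $\tau$ is unchanged when $d$ is multiplied by a scalar. So $\Pi$ is the same for all $d\in(0,\infty)^R$. By the estimates in the appendix, it is a distribution, supported on the orthant.

Let $\mathcal O=\{x:x_j>0\text{ for }j\ne\ell\}$. If $f\in C_c^\infty(\mathcal O)$ and $(A\nabla f)_\ell=0$ on $\mathcal F_\ell$, the definition of $\Pi$ gives

$$\Pi(\mathcal Gf)=\int_{\mathcal F_\ell}w_\ell\,\partial_\ell(A\nabla f)_\ell\,\varphi. \tag{27}$$

**(i) The interior.** By (27) and elliptic regularity, $\Pi$ has a density $\phi\varphi$ in the open orthant, with $\mathcal G\phi=0$ for every $d$. By continuity, this equation also holds when $d$ is supported on $L$ routes with independent columns.

In the coordinates $y_r=(H^Tx)_r$ of these routes, the equation reads

$$\sum_rd_r^{-1}(\partial_{y_r}^2-c_r\partial_{y_r})\phi=0,$$

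with real constants $c_r$ independent of $d$. Each summand must therefore vanish. So $\phi$ is a linear combination of products of affine and exponential functions, and extends smoothly to $\mathbb R^L$.

**(ii) The face.** On $\mathcal O$, define

$$\Pi'(g)=\Pi(g)-\int_{\mathbb R_+^L}g\phi\varphi-\int_{\mathcal F_\ell}gw_\ell\varphi .$$

This distribution is supported on $\mathcal F_\ell$. Take $f=x_\ell^2\psi$ with $\psi\in C_c^\infty(\mathcal O)$. Green's formula gives $\int_{\mathbb R_+^L}\phi\varphi\,\mathcal Gf=0$, and on $\mathcal F_\ell$ we have $\mathcal Gf=\partial_\ell(A\nabla f)_\ell$. Hence (27) gives $\Pi'(\mathcal Gf)=0$.

Every test function agrees with some such $\mathcal Gf$ to any prescribed finite order on $\mathcal F_\ell$. To see this, solve successively for the Taylor coefficients of $\psi$ in $x_\ell$, using $A_{\ell\ell}>0$. It follows that $\Pi'=0$.

**(iii) The contradiction.** Let $\hat A$ be the inverse of the matrix obtained by deleting row and column $\ell$ of $\Gamma$. On $\mathcal F_\ell$ define $\hat{\mathcal G}=\varphi^{-1}\operatorname{div}(\varphi\hat A\nabla\,\cdot\,)$.

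For $f$ as in (27), the boundary condition implies $\mathcal Gf-\partial_\ell(A\nabla f)_\ell=\hat{\mathcal G}f$ on $\mathcal F_\ell$. So (27), step (ii) and Green's formula give

$$\int_{\mathcal F_\ell}f\,\big[(A\nabla\phi)_\ell+\hat{\mathcal G}w_\ell\big]\varphi=0 .$$

The restriction of $f$ to $\mathcal F_\ell$ is an arbitrary test function. Thus $\hat{\mathcal G}w_\ell=-(A\nabla\phi)_\ell$, which is bounded near the origin.

However, $v_\ell$ is a minimum of linear functions. So $w_\ell$ is concave on $\mathcal F_\ell$, and it is also smooth, positive and homogeneous of degree $1/2$. In particular $x^T\nabla^2w_\ell\,x=-w_\ell/4<0$. Therefore $\operatorname{tr}(\hat A\nabla^2w_\ell)$ is strictly negative and homogeneous of degree $-3/2$. The first-order term of $\hat{\mathcal G}w_\ell$ has degree $-1/2$. Hence $\hat{\mathcal G}w_\ell(tx)\to-\infty$ as $t\downarrow0$, a contradiction. ∎

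### 6.2. Proof of Theorem 4 (Sensitive means).

Here $C_1=\rho_a+\rho_b$, $C_2=\rho_b$ and $w_1=0$. The only solution of $H\mu=e_2$ is $(\mu_a,\mu_b)=(-1,1)$. So $v_2=C_1x_1/(\rho_a\rho_b)$, and integration gives the stated value of $\gamma$.

Theorem 2 gives the expansion of $\mathbb EN_a$ with $B=\Pi(\rho_ax_1)$. The expansion of $\mathbb EN_b$ then follows from (1). It remains to bound $B$.

Let $\tau$ be the field associated with $g=\rho_ax_1$, and put $\tau^0=(\rho_ax_1/C_1,\,0)$. The field $\varphi(\tau-\tau^0)$ is divergence free and tangent to both axes. It therefore equals $(-\partial_2\Theta,\partial_1\Theta)$ for a function $\Theta$ that vanishes on the axes. Its gradient decays exponentially, so $\Theta$ also vanishes at infinity.

Since $\Gamma\tau$ is a gradient, its curl is zero. This gives

$$\det\Gamma\cdot\mathcal G(\Theta/\varphi)=-\Gamma_{12}\,\rho_a/C_1 .$$

Here $\Gamma_{12}=d_b$, $\det\Gamma=d_ad_b$ and $d_r=\rho_r\bar m_r$. With $\mathcal G^*=\operatorname{tr}(A\nabla^2)+C^TA\nabla$, we get

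$$\mathcal G^*\Theta=-\frac{\varphi}{C_1\bar m_a},\qquad \mathcal G^*(x_2\varphi)=-\Big(\frac1{\bar m_b}-\frac1{\bar m_a}\Big)\varphi. \tag{28}$$

By the maximum principle and Hopf's lemma, $\Theta>0$ in the open quadrant and $\partial_2\Theta>0$ on $\mathcal F_2$. Integrating by parts along $\mathcal F_2$,

$$B=-\int_0^\infty w_2\,\partial_1\partial_2\Theta\,dx_1=\int_0^\infty w_2'\,\partial_2\Theta\,dx_1>0 .$$

If $\bar m_a>\bar m_b$, then (28) and the maximum principle give

$$\Theta\le\frac{\bar m_b}{C_1(\bar m_a-\bar m_b)}\,x_2\varphi .$$

Both sides vanish on $\mathcal F_2$, so the inequality passes to their $x_2$-derivatives there. Since $\int_{\mathcal F_2}w_2'\varphi=C_1\gamma$, the upper bound on $B$ follows. ∎

## 7. Conclusions and future work.

In the model studied here, the local traffic condition has no effect on the heavy-traffic limit, but it decides whether there is a square-root correction. When it fails, the correction lowers the total number of flows by an insensitive amount and changes the stationary distribution in a sensitive way.

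Several questions remain open. We have not treated links below critical load, or file sizes outside the Erlang mixtures. Unequal weights would need a replacement for the reference measure in Lemma 5. We do not know whether some route mean is sensitive at order $1/\sqrt\epsilon$ in every network that violates local traffic. Under local traffic, the order of the first sensitive term is also unknown.

## Appendix A. Proof of Lemma 1.

We may assume $\int g\varphi=0$.

**Existence and growth.** The density $\varphi$ satisfies a Poincaré inequality. The Lax–Milgram theorem therefore gives a weak solution in $H^1(\varphi)$, unique up to a constant. It is locally bounded by the standard estimate for Neumann problems on Lipschitz domains.

The function $W=(x^T\Gamma x)^m$ satisfies the boundary conditions, and

$$\mathcal GW=2m(x^T\Gamma x)^{m-1}(L+2m-2-C\cdot x).$$

For large $m$, we have $\mathcal GW\le-|g|$ outside some ball. Let $c$ bound $|f|$ on that ball. Testing against the positive parts of $\pm f-W-c$ shows that $|f|\le W+c$.

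**Decay for harmonic functions.** A linear change of variables turns $A$ into the identity and the orthant into a simplicial cone $\Omega$. We use the following result of Edelen and Li [4, Section 5].

> For a convex polyhedral cone in $\mathbb R^L$, every nonzero Neumann eigenvalue of its intersection with the unit sphere is at least $L-1$. Eigenfunctions with eigenvalue $L-1$ are restrictions of linear functions.

These spectra are discrete, and $\Omega$ has finitely many tangent cones. So there is $\beta\in(0,1/2)$ such that every homogeneous Neumann harmonic function of locally finite energy on one of these cones is affine or has degree at least $1+2\beta$.

For $y\in\Omega$, let $E_u(t)$ be the least root mean square of $\nabla u-a$ on $\Omega\cap B_t(y)$. The minimum is over constant vectors $a$ tangent to all faces that meet $B_t(y)$. We claim that, if $u$ is Neumann harmonic in $\Omega\cap B_s(y)$, then

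$$E_u(t)\le c(t/s)^{2\beta}E_u(s),\qquad 0<t\le s, \tag{29}$$

with $c$ independent of $y$.

If every face meeting $B_s(y)$ contains $y$, this follows by separation of variables. For general $y$ we chain over scales, as in [4]. Fix a large constant $c_0$.

Suppose first that no distance from $y$ to a face lies in $[t/c_0,c_0s]$. Since $\Omega$ is simplicial, $y$ is within distance $t$ of a point lying on all the nearer faces, and the other faces miss $B_s(y)$. Recentring at this point gives (29).

The excluded scales form at most $L$ intervals of bounded ratio. Passing down through each one increases $E_u$ by at most a bounded factor. This proves (29) in general.

**Hölder continuity of the gradient.** In the new variables, $|\Delta f|\le c|\nabla f|+|g|$. Let $Y(s)$ be the root mean square of $\nabla f$ on $\Omega\cap B_s(y)$, plus the supremum of $|g|$ on $B_1(y)$.

For $s\le1$, compare $f$ with the Neumann harmonic function that has the same values on $\Omega\cap\partial B_s(y)$. Their gradients differ by at most $csY(s)$ in root mean square. For a small fixed $\kappa$, (29) then gives

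$$E_f(\kappa s)\le\tfrac12\kappa^\beta E_f(s)+csY(s),\qquad Y(\kappa s)\le Y(s)+cE_f(s).$$

Iteration yields $Y(s)\le cY(1)$ and $E_f(s)\le cs^\beta Y(1)$. By Caccioppoli's inequality, $Y(1)$ grows at most polynomially in $|y|$. Campanato's criterion now shows that $\nabla f$ is $\beta$-Hölder up to the boundary, with polynomially growing norms on unit balls.

**Higher derivatives.** For small $c$, the ball of radius $c\min(\theta(x),1)$ about $x$ meets at most one face. Subtract from $f$ its affine Taylor polynomial at a point of this ball, chosen on the face if the ball meets one. The difference still satisfies the boundary condition. The scaled interior and flat-boundary Schauder estimates give smoothness and (4).

For $g$ supported in a fixed compact set, all these bounds are linear in finitely many derivatives of $g$. Hence $\Pi$ is a distribution, as used in Section 6.1. ∎
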